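# Single-Pass Graph Contrastive Learning Pays a Square Root in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-pass graph contrastive learning (SP-GCL; Wang et al., 2023) trains on aggregated node features without any augmentation. Its guarantee depends on the learned embedding, so it does not say in advance how close the method comes to supervised learning. *What is the best guarantee that any single-pass method can have?* We study this question with unlimited unlabeled data, in the model where the $d\ge2$ neighbors of a node are i.i.d. given its class. Consider a binary task that is a union of classes, on which a supervised linear model has squared error $\varepsilon$. We take the worst case over the number of classes and the feature dimension, with an embedding dimension that does not grow with the feature dimension. The optimal linear-probe error of a single-pass learner is then $(1+o(1))\sqrt{2d\varepsilon/(d-1)}$ as $\varepsilon\to0$, and we find its exact value for all small $\varepsilon$. The lower bound holds on homophilic and on heterophilic graphs, for every loss and projection head. In the same model, contrasting two disjoint halves of each neighborhood attains the supervised error.

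## 1 Introduction

Most graph contrastive methods compare two perturbed views of a graph. Wang et al. (2023) proposed to use one unperturbed view. Aggregated features concentrate by class on both homophilic and heterophilic graphs, so their method, SP-GCL, takes nearby embeddings as positive pairs.

Their Theorem 3 bounds the linear-probe error in terms of the homophily and the spectrum of the graph formed by these pairs. Both quantities are outcomes of training. A stronger theorem would promise that, whenever a supervised linear model does well on the aggregated features, the learned embedding does almost as well. We ask whether any change of loss, head or analysis could deliver this:

> *If the supervised error is $\varepsilon$, what error can a single-pass learner guarantee?*

The answer has order $\sqrt\varepsilon$. An irrelevant feature that appears in a fraction $m$ of the neighborhoods appears twice in only about $m^2/2$ of them. After aggregation it is therefore two-valued up to a squared error of order $m^2$, and it can imitate a well-separated class of mass $m$. We show that no imitation is more harmful when $m$ is small.

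In the model of Section 3, our contributions are the following.

- We construct linearly separable tasks on which every single-pass learner has error of order $\sqrt\varepsilon$, when the feature dimension is large compared with the embedding dimension. The bound persists if the learner also sees the adjacency matrix (Theorem 1).
- We reduce the minimax error to a scalar extremal problem (Theorem 2) and evaluate it exactly for small $\varepsilon$. For tasks of frequency at most $1/5$, we also find the exact value of $\varepsilon$ at which no learner can guarantee to beat a constant predictor (Theorem 3).
- We separate one view from two. A standard two-view loss attains the supervised error on every instance (Proposition 1).

## 2 Related Work

**Graph contrastive learning.** Wang et al. (2022, 2023) adapt the spectral analysis of HaoChen et al. (2021) to positives mined from aggregated features. Xiao et al. (2023) bound the error of another augmentation-free method through two-hop homophily. Shan et al. (2026) study how positive samples interact with message passing. These works analyze particular objectives. We know of no earlier minimax lower bound for learning from aggregated features.

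**Limits of learning without labels.** Locatello et al. (2019) derive impossibility from non-identifiability. Saunshi et al. (2022) show that contrastive guarantees can be vacuous if they ignore the function class. Our construction also uses non-identifiability, but independence of the neighbors limits it, and we compute that limit. The step from many orthogonal tasks to a dimension bound is standard (Barron, 1993; Kamath et al., 2020). Proposition 1 applies the known principle that conditionally independent views reveal the class subspace (Chaudhuri et al., 2009; Lee et al., 2021).

**Nearly two-valued sums.** Our upper bound needs to know how close an i.i.d. sum can be to a Bernoulli variable. This is a relative of the theorem of Friedgut et al. (2002); see also Rubinstein and Safra (2015). It is the dense form of maximizing the sum of squared degrees of a uniform hypergraph. Ahlswede and Katona (1978) solved that problem for graphs, and the recent preprint arXiv:2612.24469 treats every fixed rank. Li and Prokhorov (2024) state related expected-loss bounds with binomial extremizers. We claim no priority for the two scalar inequalities we use (Lemmas 1 and 2), and we prove them directly.

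## 3 Preliminary

**Notation.** Let $\mathbf A$, $\mathbf D$ and $\mathbf X\in\mathbb R^{N\times F}$ be the adjacency, degree and feature matrices. The aggregated features are $\mathbf H=\mathbf D^{-1}\mathbf A\mathbf X$, and $\mathbf h$ is the row of a random node. Fix $d\ge2$ and put
$$\kappa=1-\frac1d,\qquad \delta_d(m)=m(1-m)-d(1-m)^2\left[(1-m)^{-1/d}-1\right].$$
We have $\delta_d(0)=\delta_d'(0)=0$ and $\delta_d''(m)=(d-1)[2-(2-1/d)(1-m)^{-1/d}]$. The second derivative decreases from $\kappa$. It is positive on $[0,1/5]$ because $(1-\frac1{2d})^d<e^{-1/2}<4/5$. So $\delta_d$ is increasing and convex on this interval, and
$$\delta_d'(m)\le\kappa m,\qquad \delta_d(m)\le\kappa m^2/2,\qquad \delta_d(m)\sim\kappa m^2/2\ \text{ as }m\to0. \tag{1}$$

**Graph data.** We use the regular-degree form of the model in which Wang et al. (2023) analyze concentration.

**Assumption 1.** A node has a random label $y$ from at most $c$ classes. Its $d$ neighbors have labels drawn independently from a law $P_y$. Given the labels, the features are independent, and each has a law with finite second moments that depends only on its node's label.

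We call a choice of these laws an *instance*. Given $y$, the vector $\mathbf h$ is an average of $d$ i.i.d. vectors. A *task* is a $\{0,1\}$-valued function $T$ of $y$, and its *frequency* is $\pi=\mathbb ET$. The linear-probe error of a representation $\mathbf z$ is
$$\operatorname{err}(T\mid\mathbf z)=\min_{b_0,\mathbf b}\mathbb E\,(T-b_0-\mathbf b^\top\mathbf z)^2 .$$
The *supervised error* is $\operatorname{err}(T\mid\mathbf h)$. The best constant predictor has error $\pi(1-\pi)$.

**Homophilic and heterophilic graph.** The homophily of a task is the probability that a node and a random neighbor have the same value of $T$.

**Definition 1 (Single-Pass Learner).** A single-pass learner is a possibly randomized rule that maps the law of $\mathbf h$ to an encoder $\varphi:\mathbb R^F\to\mathbb R^K$ with $\varphi(\mathbf h)$ square integrable.

This covers the population SP-GCL loss with the encoder $\sigma(\mathbf H\mathbf W)$. It also covers any other head, regularizer, optimizer or loss computed from the distribution of such embeddings. The best possible guarantee is
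$$\mathcal E_d(\pi,\varepsilon)=\sup_c\ \inf_K\ \sup_F\ \inf_{\text{learner}}\ \sup\ \mathbb E\operatorname{err}(T\mid\varphi(\mathbf h)).$$
The last supremum is over instances and tasks with frequency $\pi$ and supervised error at most $\varepsilon$. Thus $K$ may depend on everything except $F$. Some restriction is needed, since $K=F$ allows the identity encoder.

## 4 Theoretical Analyses

We first give the hard instances (Theorem 1). We then show that a general form of the construction accounts for all of the minimax error (Theorem 2), and we evaluate that error (Theorem 3).

### 4.1 Graphs with Indistinguishable Aggregated Features

**Theorem 1 (Lower Bound).** Let $0<m\le1/2$, $m\le\pi\le1-m$ and $F\ge K+2$. There are $F$ instances with at most $4(d+1)^2$ classes and features of norm at most one. Each has a task of frequency $\pi$ that is linearly separable in $\mathbf h$ and has supervised error at most $\delta_d(m)$. If one of them is chosen uniformly at random, the following hold.

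1. Every single-pass learner satisfies
$$\mathbb E\operatorname{err}(T\mid\varphi(\mathbf h))\ge\Big(1-\frac{K+2}{F}\Big)m(1-m). \tag{2}$$
2. The best linear classifier on $\varphi(\mathbf h)$ has expected misclassification rate at least $m-\sqrt{K\ln(eF/K)/(2F)}$.
3. The instances are realized by finite random graphs. On these graphs, (2) holds up to $o(1)$ as $N\to\infty$ for every embedding $\mathbf Z\in\mathbb R^{N\times K}$ computed from $(\mathbf A,\mathbf H)$. Here the error is measured at a uniformly random node.

The graphs can be taken to be unions of cliques $K_d$ with self-loops, which have homophily one. They can also be taken to be unions of copies of $K_{d,d}$ without self-loops. In that case, for $\pi=1/2$, the homophily can be any number in $[2m(1-m),\,1-2m(1-m)]$.

**Remark.** By (1), the supervised error has order $m^2$ and the single-pass error has order $m$. At $m=1/2$ and $F\gg K$, a balanced and linearly separable task is classified at chance level, however large the degree is. Part 3 covers deep GCNs and losses that use the edges, provided the features enter only through $\mathbf H$. On the cliques, this includes the implemented SP-GCL with its two layers, projection head and multi-hop pool.

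The square root does not require many classes. If features may be unbounded, (2) holds with four classes and supervised error at most $m^2(1-m)$. Two classes suffice when $\pi=m$. (The proofs are in Appendix A.1.)

### 4.2 Optimal Performance Guarantee for a Single Pass

**Definition 2 (Admissible Triple).** A triple $(\zeta,\ell,T)$ of random variables is admissible if $\zeta$ takes finitely many values, $T\in\{0,1\}$, and, given $\zeta$, the variable $\ell$ is an average of $d$ i.i.d. square-integrable real variables. Put
$$M_d(\pi,\varepsilon)=\sup\left\{\mathbb E\operatorname{Var}(T\mid\zeta):\ (\zeta,\ell,T)\text{ admissible},\ \mathbb ET=\pi,\ \mathbb E(T-\ell)^2\le\varepsilon\right\}.$$

**Theorem 2 (Reduction to One Dimension).** For all $\pi\in(0,1)$ and $\varepsilon>0$,
$$\mathcal E_d(\pi,\varepsilon)=M_d(\pi,\varepsilon).$$
One learner, which knows only $d$ and $c$ and uses $K=c-1$, meets this bound for all $\pi$ and $\varepsilon$ simultaneously. Another such learner uses a linear encoder and has error at most $M_d(\pi,\varepsilon)+\varepsilon$.

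**Remark.** The first learner fits any instance that reproduces the law of $\mathbf h$ and outputs the class posteriors of the fit. The fitted classes $\zeta$ may differ from the true ones, and $M_d$ measures how much of a task they can miss. (The proof is in Appendix A.2.)

To evaluate $M_d$, let $\ell$ be an average of $d$ i.i.d. square-integrable variables. Let $T\in\{0,1\}$ be any variable on the same probability space, with mean $m$.

**Lemma 1.** $\mathbb E(T-\ell)^2\ge\frac\kappa2m^2(1-m)^2$.

**Lemma 2.** If $m\le1/5$, then $\mathbb E(T-\ell)^2\ge\delta_d(m)$.

These are proved in Appendices A.3 and A.4, and they lead to our main result.

**Theorem 3 (Square-Root Law).** Let $d\ge2$, $\pi\in(0,1)$ and $\varepsilon>0$.

1. $\mathcal E_d(\pi,\varepsilon)\le\sqrt{2d\varepsilon/(d-1)}$.
2. If $0<m\le\min\{\pi,1-\pi,1/12\}$, then $\mathcal E_d(\pi,\delta_d(m))=m(1-m)$. In particular,
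$$\mathcal E_d(\pi,\varepsilon)=(1+o(1))\sqrt{\frac{2d\,\varepsilon}{d-1}}\qquad\text{as }\varepsilon\to0 .$$
3. If $\pi\le1/5$, then $\mathcal E_d(\pi,\varepsilon)<\pi(1-\pi)$ if and only if $\varepsilon<\delta_d(\pi)$.

**Remark.** No single-pass method has a worst-case guarantee $O(\varepsilon^a)$ with $a>1/2$. Raising the degree only moves the optimal constant from $2$ to $\sqrt2$. By part 3, a nontrivial guarantee exists exactly when the supervised model is assumed to explain a fraction of the task's variance larger than
$$\frac{1-\pi}{\pi}\,d\left[(1-\pi)^{-1/d}-1\right].$$
At $\pi=1/5$ this threshold exceeds $4\ln(5/4)>0.89$ for every $d$. (The proof is in Appendix A.5.)

## 5 Contrastive Learning with Two Views

Let $\mathbf h'$ and $\mathbf h''$ be the averages over two disjoint random sets of $\lfloor d/2\rfloor$ neighbors of a node. For $\mathbf W\in\mathbb R^{F\times K}$, put $\mathbf z'=\mathbf W^\top(\mathbf h'-\mathbb E\mathbf h)$ and define $\mathbf z''$ likewise. Let $\tilde{\mathbf z}$ be an independent copy of $\mathbf z'$. The loss of HaoChen et al. (2021) is
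$$\mathcal L(\mathbf W)=-2\,\mathbb E[\mathbf z'^\top\mathbf z'']+\mathbb E[(\mathbf z'^\top\tilde{\mathbf z})^2].$$

**Proposition 1.** Under Assumption 1, if $K\ge c-1$, then $\mathcal L$ has a minimizer. Every minimizer satisfies $\operatorname{err}(T\mid\mathbf W^\top\mathbf h)=\operatorname{err}(T\mid\mathbf h)$ for every task $T$.

This loss has the same form as the SP-GCL loss. The improvement from $\sqrt\varepsilon$ to $\varepsilon$ comes from splitting the neighborhood. (The proof is in Appendix A.6.)

## 6 Connection with Existing Observations

Theorem 1 constrains any valid bound based on the graph of mined positives: on our instances, that bound must itself be large on average. It does not rule out bounds involving the product of the feature radius and the weight norm, as in Wang et al. (2023). Our features take rare large values, which makes this product large for an accurate predictor.

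Our finite graphs contain groups of nodes with identical neighborhoods. Platonov et al. (2023) found many such groups in the Chameleon and Squirrel benchmarks. We do not claim that those benchmarks are worst cases.

## 7 Conclusion

With conditionally i.i.d. neighbors, a supervised error of $\varepsilon$ allows a single-pass learner to guarantee $\sqrt{2d\varepsilon/(d-1)}$. In the worst case, both the exponent and the constant are optimal as $\varepsilon\to0$. Two disjoint views of each neighborhood remove the gap.

## 8 Limitation and Future Work

- The upper bounds concern populations with a common degree. We make no claim about the sample size or running time of the learners in Theorem 2.
- The lower bound does not cover encoders that read the raw features directly, for example through a skip connection.
- The sharp constant uses a number of classes that grows with $d$. We do not determine the optimal constant for fixed $c$.
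- We prove the closed form in Theorem 3(2) only for $m\le1/12$. Theorem 1 gives its lower half for all $m\le\min\{\pi,1-\pi\}$.

## A Appendix: Detailed Proofs

### A.1 Proof of Theorem 1

**From a triple to instances.** Take any admissible triple $t=(\zeta,\ell,T)$ whose summand laws $Q_\zeta$ have finite support. Fix a symmetric coupling $(\zeta,\zeta')$ of the law of $\zeta$ with itself. Given $(\zeta,\zeta')$, complete them independently to two copies $t,t'$ of the triple.

For $j\in[F]$, define instance $j$ as follows. A node has label $(t,t')$, and its task value is the entry $T$ of $t$. All its neighbors have label $(t',t)$. In the feature vector of such a neighbor, coordinate $j$ equals $\ell$, and the other coordinates are i.i.d. with law $Q_\zeta$. The finite graph consists of $n$ independent copies of $K_{d,d}$, with sides labeled $(t,t')$ and $(t',t)$.

In the clique version, the graph consists of $n$ independent copies of $K_d$ with self-loops. All nodes of a clique have label $t$, and their features are drawn in the same way. In both versions, one common rescaling puts all features in the unit ball.

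Let $(\ell_i,T_i)_{i\le F}$ be copies of $(\ell,T)$ that are i.i.d. given $\zeta$. In instance $j$,
$$(\zeta,\mathbf h,T)\ \text{ has the law of }\ \big(\zeta,(\ell_1,\dots,\ell_F),T_j\big). \tag{3}$$
Hence the supervised error is at most $\mathbb E(T-\ell)^2$, and the law of $\mathbf h$ does not depend on $j$. We may therefore condition on the learner's randomness and use one encoder $\varphi$ for all $j$.

**Squared error.** Put $\Pi=\mathbb E[T\mid\zeta]$ and $v=\mathbb E\operatorname{Var}(T\mid\zeta)$. The residuals $r_j=T_j-\Pi$ are orthogonal, and $\mathbb Er_j^2=v$. Let $L$ be the span of $1$, $\Pi$ and the coordinates of $\varphi(\mathbf h)$. Then
$$\operatorname{err}(T_j\mid\varphi(\mathbf h))\ge v-\|\operatorname{Proj}_Lr_j\|^2.$$
Apply Bessel's inequality to each vector of an orthonormal basis of $L$. This gives $\sum_j\|\operatorname{Proj}_Lr_j\|^2\le(K+2)v$, so
$$\frac1F\sum_j\operatorname{err}(T_j\mid\varphi(\mathbf h))\ge\Big(1-\frac{K+2}F\Big)v. \tag{4}$$

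**Finite graphs.** All nodes on one side of a $K_{d,d}$, or in one clique, share $(\zeta,\mathbf h,T)$. The values on the two sides of a $K_{d,d}$ are independent given $(\zeta,\zeta')$. So (3) holds jointly over the whole graph, and we may use the same $(\mathbf A,\mathbf H,\mathbf Z)$ for all $j$.

Let $G$ be the Gram matrix of $r_1,\dots,r_F$ under the uniform measure on the nodes. The sum of the $F$ errors is at least $\operatorname{tr}G-(K+2)\|G\|_{\rm op}$. The matrix $G$ is an average of $n$ i.i.d. bounded matrices with mean $vI$. So (4) holds in expectation up to $o(1)$.

**The binomial triple.** Choose $p$ with $(1-p)^d=1-m$, let $B\sim\operatorname{Bin}(d,p)$, and put
$$T_0=\mathbf 1\{B\ge1\},\qquad \ell_0=m+(1-p)^{d-1}(B-dp).$$
We have $\operatorname{Cov}(B,T_0)=dp(1-m)$ and $\operatorname{Var}B=dp(1-p)$. So $\ell_0$ is the best affine predictor of $T_0$ from $B$, and
$$\mathbb E(T_0-\ell_0)^2=m(1-m)-\frac{dp(1-m)^2}{1-p}=\delta_d(m).$$

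Let $\zeta\in\{0,1\}$ be independent of $B$. Set $(\ell,T)=(\ell_0,T_0)$ if $\zeta=0$, and $(\ell,T)=(1-\ell_0,1-T_0)$ otherwise. Choose the law of $\zeta$ so that $\mathbb ET=\pi$. This triple is admissible, takes at most $2(d+1)$ values, and has $v=m(1-m)$. Parts 1 and 3 follow.

When $B=0$ we have $\ell_0=\mathbb P(B\ge2)<1/2$. When $B\ge1$ we have $\ell_0>1-m\ge1/2$. So $T=\mathbf 1\{\ell>1/2\}$, and the task is linearly separable.

For $\pi=1/2$, take $\zeta$ uniform. Then $\rho=\mathbb P(\zeta=\zeta')$ can be any number in $[0,1]$, and the homophily is $\rho(1-2v)+2(1-\rho)v$.

**Misclassification.** Let $\hat T_j$ be a linear classifier on $\varphi(\mathbf h)$ for each $j$. Any $F$ affine threshold functions on $\mathbb R^K$ produce at most $(eF/K)^K$ patterns. Since the $T_j$ are independent given $\zeta$,
$$\sum_jI(T_j;\hat T_j\mid\zeta)\le I\big((T_j)_j;(\hat T_j)_j\mid\zeta\big)\le K\ln(eF/K).$$
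A predictor that is independent of $T_j$ given $\zeta$ errs with probability at least $m$. Pinsker's inequality therefore gives $\mathbb P(\hat T_j\ne T_j)\ge m-\sqrt{I(T_j;\hat T_j\mid\zeta)/2}$. Averaging over $j$ proves part 2. ∎

**Four classes.** Instead let $\mathbb P(B=k)=(1-m)m^k$ for $k\ge0$, and let $\ell_0$ again be the best affine predictor of $T_0$. Now $\operatorname{Cov}(B,T_0)=m$ and $\operatorname{Var}B=m/(1-m)^2$, so $\mathbb E(T_0-\ell_0)^2=m^2(1-m)$.

The geometric law is infinitely divisible. So are its conditional laws given $T_0$, which are the laws of $0$ and $1+B$. In the clique version we can thus use $(\zeta,T)$ as the label. We draw coordinate $j$ of the $d$ nodes i.i.d., so that their average has the law of $\ell$ given the label. Then (3) and (4) still hold. When $\pi=m$, we may take $\zeta$ constant, which leaves two classes.

### A.2 Proof of Theorem 2

**Lower bound.** Take a triple that is feasible for $M_d(\pi,\varepsilon)$, with value $v$. Mix it, with weight $\eta>0$, with the triple $\zeta=\ell=T\sim\operatorname{Bernoulli}(\pi)$, and record the choice in $\zeta$. The mixture has value $(1-\eta)v$ and satisfies $\mathbb E(T-\ell)^2<\varepsilon$.

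Round its summands to finitely many values, finely enough to preserve this inequality. Appendix A.1 now gives instances whose number of classes does not depend on $K$ or $F$. Let $F\to\infty$ in (4), and then let $\eta\to0$.

**Upper bound.** The learner picks an instance with at most $c$ classes that has the given law of $\mathbf h$. One exists, namely the true instance. Let $\zeta$ be the label in the chosen instance. The encoder outputs the posteriors $\mathbb P(\zeta=a\mid\mathbf h)$ for all classes $a$ but one.

Let $T$ be a task of the true instance, and let $\ell(\mathbf h)$ be its best affine predictor. In the chosen instance, use fresh randomness to draw $\tilde T\in\{0,1\}$ with success probability $\mathbb P_{\rm true}(T=1\mid\mathbf h)$. Then $(\mathbf h,\tilde T)$ has the true law of $(\mathbf h,T)$, and $\tilde T$ is independent of $\zeta$ given $\mathbf h$.

Since $\ell$ is affine, the triple $(\zeta,\ell(\mathbf h),\tilde T)$ is admissible and feasible. Hence $\Pi=\mathbb E[\tilde T\mid\zeta]$ satisfies $\|\tilde T-\Pi\|^2\le M_d(\pi,\varepsilon)$. The variable $\mathbb E[\Pi\mid\mathbf h]$ is affine in the encoder's output, and it equals $\mathbb E[\Pi\mid\mathbf h,\tilde T]$. By Jensen's inequality,
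$$\operatorname{err}(T\mid\varphi(\mathbf h))\le\|\tilde T-\mathbb E[\Pi\mid\mathbf h]\|^2\le\|\tilde T-\Pi\|^2\le M_d(\pi,\varepsilon).$$

For a linear encoder, let $\operatorname{Proj}$ be the projection onto affine functions of $\mathbf h$. Output the linear parts of $\operatorname{Proj}\mathbf 1\{\zeta=a\}$ for all classes but one. Then $\operatorname{Proj}\Pi$ is affine in the output, and
$$\|\tilde T-\operatorname{Proj}\Pi\|^2=\|\tilde T-\ell\|^2+\|\operatorname{Proj}(\tilde T-\Pi)\|^2\le\varepsilon+M_d(\pi,\varepsilon).\qquad∎$$

### A.3 Proof of Lemma 1

**Setup for both lemmas.** Let $\xi_1,\dots,\xi_d$ be the summands, with law $P$, and let $f=\mathbb P(T=1\mid\xi_1,\dots,\xi_d)$. We have $\mathbb E(T-\ell)^2=\mathbb E[f(1-\ell)^2+(1-f)\ell^2]$, and $\ell$ is symmetric in the $\xi_i$. So we may replace $f$ by its symmetrization. Define
$$u=m(1-m),\quad g(x)=\mathbb E[T\mid\xi_1=x],\quad s=g-m,\quad S=\sum_is(\xi_i),\quad V=\mathbb ES^2=\mathbb E[ST].$$
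The residual $T-m-S$ is orthogonal to every function of a single $\xi_i$. Hence
$$\mathbb E(T-\ell)^2\ge\Delta:=\mathbb E(T-m-S)^2=u-V .$$

For Lemma 1, rounding lets us assume that the $\xi_i$ take values in a finite set. Maximize $\Phi=\kappa u^2/2-\Delta$ over all laws $P$ on this set and all symmetric $[0,1]$-valued $f$. The maximum exists by compactness. Suppose it is positive, and delete the points of probability zero. Then $u>0$ and $V>u-u^2/2>u/2$. Put
$$\theta=\kappa u,\quad b=1-2m,\quad t=\tfrac12(1-\theta)b,\quad Y=S-t,\quad S'=\sum_{i\ge2}s(\xi_i),\quad C(x)=\mathbb E[S'T\mid\xi_1=x].$$
Note that $b^2=1-4u$. We will derive contradictory bounds on $\operatorname{Var}|Y|$.

**Step 1: optimality conditions.** The first variation of $\Phi$ is $\dot V-2t\dot m$. For a variation of $f$, it equals $2\mathbb E[Y\dot f]$. So $f=1$ where $Y>0$ and $f=0$ where $Y<0$. In particular $TY=Y_+$, and
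$$C(x)=\mathbb E[Y(T-g(x))\mid\xi_1=x]\ge0.$$

Next, vary $P$ in the direction $\psi P$, where $\mathbb E\psi=0$. Then $\dot m=d\,\mathbb E[\psi s]$. Differentiating $V=d(\mathbb Eg^2-m^2)$ gives
$$\dot V/d=\mathbb E[\psi g^2]+2(d-1)\mathbb E[g(\xi_1)\psi(\xi_2)T]-2md\,\mathbb E[\psi s]=\mathbb E[\psi(s^2+2C)].$$
So $s^2+2C-2ts$ is constant. Since $\mathbb EC=\kappa V$,
$$C=\kappa V+ts-\tfrac12(s^2-V/d)=\kappa V-\tfrac12(a+\theta bs),\qquad a:=s^2-bs-V/d. \tag{5}$$

**Step 2: upper bound.** We have $\mathbb EY^2=V+t^2$ and $\mathbb E|Y|=\mathbb E[(2T-1)Y]=2V+tb$. Substituting $V=u-\Delta$ and the value of $t$ gives
$$\operatorname{Var}|Y|=\Delta-4\Delta^2+2b^2\theta\,\Phi<\Delta+\Phi=\kappa u^2/2. \tag{6}$$

**Step 3: two projections of $|Y|$.** We have $\mathbb E[Y_+\mid\xi_1]=C+(s-t)(m+s)$ and $|Y|=2Y_+-Y$. With (5), this gives $\mathbb E[\,|Y|\mid\xi_1]=\mathbb E|Y|+a(\xi_1)$.

Let $U=\sum_{i\ne j}s(\xi_i)s(\xi_j)$. It is orthogonal to all functions of one coordinate, and $\mathbb EU^2=2\kappa V^2$. Put $\chi(x)=\mathbb E[S'Y_+\mid\xi_1=x]$.

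Take two points $x,\bar x$ with $s>\bar s$, where bars denote values at $\bar x$. By Step 1, $D=f(x,\cdot)-f(\bar x,\cdot)\ge0$. Put $\mu=t-(s+\bar s)/2$. Then $\mathbb ED=s-\bar s$, and (5) gives $\mathbb E[S'D]=C-\bar C=\mu\,\mathbb ED$. Therefore $\mathbb E[S'(S'-\mu)D]=\mathbb E[(S'-\mu)^2D]\ge0$, and
$$\chi-\bar\chi=\mathbb E[S'(S'-\mu)D]+\tfrac12(s-\bar s)(C+\bar C)\ge\tfrac12(s-\bar s)(C+\bar C).$$
Averaging over independent $x$ and $\bar x$,
$$\mathbb E[U|Y|]=2d\,\mathbb E[s\chi]=d\,\mathbb E[(s-\bar s)(\chi-\bar\chi)]\ge d\,\mathbb E[(s-\bar s)^2C]=d\,\mathbb E[s^2C]+\kappa V^2.$$

Define $\gamma=d\,\mathbb E[s^2C]/V\ge0$ and $\eta=(d\,\mathbb Ea^2/V)^{1/2}$. By Bessel's inequality,
$$\operatorname{Var}|Y|\ge V\eta^2+\frac{(V\gamma+\kappa V^2)^2}{2\kappa V^2}\ge\frac{\kappa V^2}2+V(\gamma+\eta^2). \tag{7}$$

**Step 4: lower bound.** By (5), $V\gamma=\kappa V^2-\frac d2\mathbb E[(a+bs)(a+\theta bs)]$. By Cauchy–Schwarz, $|d\,\mathbb E[as]|\le V\eta$, so
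$$2\gamma\ge2\kappa V-\theta b^2-(1+\theta)|b|\eta-\eta^2 .$$
Here $(1+\theta)^2b^2\le(1+u)^2(1-4u)\le1$, and $2\kappa V-\theta b^2\ge\theta+3\theta u\ge\theta+\theta^2$. Thus $2\gamma\ge(\theta-\eta)+(\theta^2-\eta^2)$.

If $\eta\le\theta$, then $\theta-\eta\ge\theta^2-\eta^2$, and so $\gamma+\eta^2\ge\theta^2$. If $\eta>\theta$, the same conclusion follows from $\gamma\ge0$. Now (7) gives
$$\operatorname{Var}|Y|\ge\kappa u^2/2-\theta\Delta+V\theta^2>\kappa u^2/2,$$
because $\Delta<\theta u/2<\theta V$. This contradicts (6). ∎

### A.4 Proof of Lemma 2

Keep $g$, $S$, $V$ and $\Delta$ from the setup of Appendix A.3, and put $q=1-m$. Suppose $\Delta<\delta_d(m)$. Then $m>0$, and $\Delta\le m^2/2$ by (1). Since $V=d(\mathbb E(1-g)^2-q^2)$, we reach a contradiction by proving
$$\mathbb E(1-g)^2\le q^{2-1/d}. \tag{8}$$

Attach an independent uniform variable to each $\xi_i$, so that $P$ has no atoms. If $P(g>2m)<1-q^{1/d}$, let $\Gamma=\{g>2m\}$. Otherwise, let $\Gamma$ be a subset of $\{g>2m\}$ with measure $1-q^{1/d}$. Let $J$ count the $\xi_i$ that lie in $\Gamma$, and put
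$$p=P(\Gamma),\quad Q=(1-p)^d\ge q,\quad k=q^2/Q\in(0,1),\quad \alpha=\mathbb E[T;J=0],\quad\beta=\mathbb E[1-T;J\ge1].$$
Then $\alpha-\beta=Q-q$. Define
$$r=(g-\mathbb E[g\mid\Gamma^c])\mathbf 1_{\Gamma^c},\qquad R=\sum_ir(\xi_i),\qquad v=\mathbb ER^2=\mathbb E[RT].$$

**Step 1: reduction.** Let $e=\mathbb E[1-g;\Gamma]$. Then $e\le p(1-2m)$ and $de=\mathbb E[(1-T)J]\ge\beta$. Splitting the expectation over $\Gamma^c$ and $\Gamma$,
$$(1-p)\mathbb E(1-g)^2\le(q-e)^2+\frac{(1-p)v}d+(1-p)(1-2m)e\le q^2-e+\frac{(1-p)v}d .$$
By convexity, $(1-p)q^{2-1/d}=q^2(q/Q)^{-1/d}\ge q^2+k(\alpha-\beta)/d$. So (8) follows from
$$(1-p)v\le k\alpha+(1-k)\beta. \tag{9}$$

**Step 2: Cauchy–Schwarz.** We may assume $v>0$. Put $\sigma^2=\mathbb E[R^2\mid J=0]=v/(1-p)$. Define $\omega\in[0,1]$ by $\mathbb E[R_+^2T;J=0]=Q\sigma^2\omega$. Then $\mathbb E[R_-^2\mid J=0]\le\sigma^2(1-\omega)$.

Given which coordinates lie in $\Gamma$, the variable $R$ is a sum of $d-J$ i.i.d. centered terms, with the same law as when $J=0$. Hence $\mathbb E[R;J\ge1]=0$. By Jensen's inequality, also $\mathbb E[R_-^2;J\ge1]\le(1-Q)\sigma^2(1-\omega)$. Therefore
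$$v=\mathbb E[RT;J=0]-\mathbb E[R(1-T);J\ge1]\le\sigma\left(\sqrt{\alpha Q\omega}+\sqrt{\beta(1-Q)(1-\omega)}\right).$$
Squaring and applying Cauchy–Schwarz again,
$$(1-p)v\le\big(k\alpha+(1-k)\beta\big)\left(\frac{Q\omega}k+\frac{(1-Q)(1-\omega)}{1-k}\right).$$
The last factor equals $1+\frac{(Q-k)(\omega-k)}{k(1-k)}$. If $Q=q$, then $k=Q$ and (9) follows. Otherwise $Q>k$, and it suffices to show $\omega\le k$.

**Step 3: the case $Q>q$.** In this case $g\le2m$ outside $\Gamma$. Let $U'=\mathbf 1\{J=0\}\sum_{i\ne j}r(\xi_i)r(\xi_j)$. It is orthogonal to all functions of one coordinate, and $\mathbb EU'^2\le2v^2$. So
$$\mathbb E[U'T]=\mathbb E[U'(T-m-S)]\le v\sqrt{2\Delta}\le mv.$$
It follows that
$$Q\sigma^2\omega\le\mathbb E[R^2T;J=0]\le d\,\mathbb E[r^2g]+\mathbb E[U'T]\le3mv\le q^2\sigma^2 .$$
The last step uses $3m\le(1-m)^2$ for $m\le1/5$. Hence $\omega\le k$. ∎

### A.5 Proof of Theorem 3

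By Theorem 2, it suffices to evaluate $M_d$. Take a feasible triple, and put $\Pi=\mathbb E[T\mid\zeta]$ and $u_\zeta=\Pi(1-\Pi)$.

**Part 1.** Lemma 1, applied given $\zeta$, yields $\varepsilon\ge\frac\kappa2\mathbb Eu_\zeta^2\ge\frac\kappa2(\mathbb Eu_\zeta)^2$.

**Part 2.** The binomial triple gives the lower bound. For the upper bound, define $\Psi$ on $[0,4/25]$ by $\Psi(x(1-x))=\delta_d(x)$ for $x\in[0,1/5]$. Both $\delta_d$ and the inverse of $x(1-x)$ are increasing and convex on these ranges, so $\Psi$ is too. Let $\Lambda$ be its tangent line at $m(1-m)$, which has positive slope. We claim that
$$\mathbb E[(T-\ell)^2\mid\zeta]\ge\Lambda(u_\zeta).$$

If $u_\zeta\le4/25$, this follows from Lemma 2, applied to $(T,\ell)$ or to $(1-T,1-\ell)$.

If $u=u_\zeta>4/25$, convexity shows that $\Lambda(u)$ is at most its value for the choice $m=1/12$. By (1),
$$\Lambda(u)\le\kappa\left[\frac1{288}+\frac1{10}\Big(u-\frac{11}{144}\Big)\right]=\kappa\Big(\frac u{10}-\frac1{240}\Big)\le\frac{\kappa u^2}2 .$$
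The last inequality holds at $u=4/25$, and its slack increases for $u\ge1/10$. Lemma 1 now gives the claim.

Taking expectations, $\Lambda(\mathbb Eu_\zeta)\le\delta_d(m)=\Lambda(m(1-m))$. So $\mathbb Eu_\zeta\le m(1-m)$. The asymptotic formula follows from (1).

**Part 3.** If $\varepsilon\ge\delta_d(\pi)$, the binomial triple with $m=\pi$ has the largest possible value, $\pi(1-\pi)$.

Suppose instead that $\varepsilon<\delta_d(\pi)$. Using extra randomness, change $T$ with probability $\mathbb E|\Pi-\pi|$ to obtain $T^*$ with $\mathbb E[T^*\mid\zeta]=\pi$. By Lemma 2 and the triangle inequality,
$$\sqrt{\delta_d(\pi)}\le\|T^*-\ell\|\le\sqrt\varepsilon+(\operatorname{Var}\Pi)^{1/4}.$$
Hence every feasible triple satisfies
$$\mathbb Eu_\zeta=\pi(1-\pi)-\operatorname{Var}\Pi\le\pi(1-\pi)-\big(\sqrt{\delta_d(\pi)}-\sqrt\varepsilon\big)^4.\qquad∎$$

### A.6 Proof of Proposition 1

Let $r=\lfloor d/2\rfloor$ and $\mathbf B=\operatorname{Cov}(\mathbb E[\mathbf h\mid y])$. Let $\Sigma_0$ be the expected covariance of one neighbor's feature given $y$. Then
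$$\Sigma=\operatorname{Cov}\mathbf h=\mathbf B+\Sigma_0/d,\qquad\Sigma'=\operatorname{Cov}\mathbf h'=\mathbf B+\Sigma_0/r,\qquad\operatorname{Cov}(\mathbf h',\mathbf h'')=\mathbf B.$$
Restrict to the common range of $\Sigma$ and $\Sigma'$. Put $\mathbf G=\Sigma'^{-1/2}\mathbf B\Sigma'^{-1/2}$. Expanding the loss gives
$$\mathcal L(\mathbf W)=\|\Sigma'^{1/2}\mathbf W\mathbf W^\top\Sigma'^{1/2}-\mathbf G\|_F^2-\|\mathbf G\|_F^2 .$$
The matrix $\mathbf G$ is positive semidefinite with rank at most $c-1\le K$. So the minimizers are exactly the solutions of $\mathbf W\mathbf W^\top=\Sigma'^{-1}\mathbf B\Sigma'^{-1}$. Their column space is $\Sigma'^{-1}\operatorname{range}(\mathbf B)$.

Since $T$ is a function of $y$, its regression vector $\mathbf b$ on $\mathbf h$ satisfies $\Sigma\mathbf b=\operatorname{Cov}(\mathbf h,T)\in\operatorname{range}(\mathbf B)$. Then $\Sigma'\mathbf b=\frac dr\Sigma\mathbf b-(\frac dr-1)\mathbf B\mathbf b$ also lies in $\operatorname{range}(\mathbf B)$. So $\mathbf b$ is in the column space of $\mathbf W$, and a linear probe on $\mathbf W^\top\mathbf h$ attains the supervised error. ∎
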